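# Sharp Lower Bounds for Max-Cost Discrete Function Evaluation with Admissible Impurity Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nan, Wang and Saligrama showed that one greedy algorithm approximates the optimal max-cost within $O(\log n)$ for every *admissible* impurity function. For a polynomial impurity of degree $d$, their analysis gives a ratio of about $d\ln n$. We prove that neither the factor $d$ nor the leading constant can be improved. For a simple polynomial of degree $d$, approximation within $(1-\epsilon)d\ln n$ is NP-hard, even with binary tests of unit cost. This holds for every constant $d\ge2$ and for $d$ growing up to any power of $\ln n$. We also show, unconditionally, that no admissible function lets the greedy algorithm build error-free trees within a factor better than $(2-o(1))\ln n$. Pairs is therefore an asymptotically optimal choice, whereas the Powers function of degree $l$ has worst-case ratio $(l+o(1))\ln n$.

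## 1 Introduction

A diagnostic procedure does not always have to name the patient's condition. It may be enough to settle certain critical alternatives before the testing budget runs out. An impurity function expresses such a requirement: testing stops when the objects consistent with the observed outcomes have impurity zero. We ask how well the cheapest such procedure can be approximated.

In the Discrete Function Evaluation Problem (DFEP) we are given a set $S$ of $n$ objects, a partition of $S$ into classes, and tests $t$ with costs $c(t)$. The tests are *complete*, meaning that any two objects differ on some test. In a decision tree each object pays for the tests on its path, and the *max-cost* is the largest such payment. For an impurity function $F$, let $OPT_F$ be the least max-cost of a tree in which every leaf has impurity zero.

Nan et al. (2015) call $F$ *admissible* if it is non-negative, zero on single-class sets, monotone and supermodular, and satisfies $\log F(S)=O(\log n)$. For integer-valued $F$, their algorithm GreedyTree has max-cost at most $(1+\ln F(S))\,OPT_F$. Their main examples are polynomials in the class counts, with non-negative coefficients and at least two classes in each monomial. The result extends the ratio of about $2\ln n$ known for the Pairs function, which counts pairs of objects in different classes (Moshkov, 2010; Saettler et al., 2014).

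The logarithmic order is known to be necessary (Laber and Nogueira, 2004; Moshkov, 2010; Cicalese et al., 2014). However, encoding the elements of a Set Cover instance as objects gives a factor of only $(1-\epsilon)\ln n$, whatever the degree. This leaves a gap of a factor $d$, which we close.

Arrange classes in disjoint groups of $d$, possibly leaving one class ungrouped. Let $n_G^{i,b}$ be the number of objects of $G$ in the $b$-th class of group $i$, and define
$$M_d(G)=\sum_i\ \prod_{b=1}^d n_G^{i,b}.$$
Thus $M_d(G)=0$ means that one class from every group has been ruled out. For $d=2$, this is Pairs restricted to a matching of classes. Since $M_d(S)\le n^d$, GreedyTree has ratio at most $d\ln n+1$. **Our main result is that ratio $(1-\epsilon)d\ln n$ is NP-hard.** It follows that the growth condition in the definition of admissibility cannot be weakened, and that the greedy trade-off between cost and residual impurity is optimal to first order.

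We then turn to error-free classification, where the designer is free to choose $F$. In the non-adaptive Test Set problem, replacing the number of pairs by an entropy-like measure improves the greedy guarantee from $2\ln n$ to $1+\ln n$ (Berman et al., 2005). We show that no admissible function does the same for GreedyTree.

Our reduction builds on the hardness proofs for Set Cover (Lund and Yannakakis, 1994; Feige, 1998; Moshkovitz, 2015; Dinur and Steurer, 2014). Partition systems and the agreement argument come from that work, and our derandomization follows Naor et al. (1995). The new ingredient is a partition system that can be satisfied in $d$ alternative ways and withstands $d$ times as many inconsistent sets.

Other known results apply when the covering constraints are written as monomials. Set Cover then gives hardness $(1-\epsilon)\ln F(S)$, but with $F(S)$ at most the input length. Hypergraph vertex cover gives a factor $d-1-\epsilon$ in degree $d$ (Dinur et al., 2005). Monotone satisfying assignment problems give large factors for unrestricted degree, without a sharp dependence on the degree (Dinur and Safra, 2004). In our result the factors $d$ and $\ln n$ multiply, on instances of length $n^{1+o(1)}$. Our examples for GreedyTree develop the classical bad example for greedy set cover (Johnson, 1974). Lower bounds for greedy trees under other objectives appear in Blanc et al. (2020) and Li et al. (2020).

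**Organization:** Section 2 proves the hardness result. Section 3 gives the lower bounds for error-free greedy trees, and Section 4 treats early stopping. Two proofs are deferred to the Appendix.

## 2 Hardness Reduction and Analysis

In this section we recall the upper bound, construct the partition system, and use it in a reduction from Label Cover. We write $[k]=\{1,\dots,k\}$ and identify a binary test with the set of objects on which it is positive.

Let $G_t^i$ be the set of objects in $G$ with outcome $i$ on test $t$. At a set $G$ with $F(G)>0$, GreedyTree applies a test minimizing $\max_i c(t)/(F(G)-F(G^i_t))$ and recurses on the outcomes. The proof of Lemma 2.1 of Nan et al. (2015) shows that the chosen test satisfies
$$F(G^i_t)\le\Big(1-\frac{c(t)}{OPT_F}\Big)F(G)\quad\text{for every outcome } i. \tag{1}$$
In particular $c(t)\le OPT_F$. Suppose $F$ is integer-valued, and multiply (1) over all but the last test of a path. This shows that GreedyTree, started at $G$, has max-cost at most
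$$(1+\ln F(G))\,OPT_F. \tag{2}$$
The growth condition is not used here, so (2) applies to $M_d$ even when $d$ grows.

A Label Cover instance consists of a bipartite multigraph with edge set $E$, an alphabet $\Sigma$, and a partial map $\pi_e:\Sigma\to\Sigma$ for each edge $e$. A labeling $\phi$ of the vertices satisfies $e=(u,v)$ if $\pi_e(\phi(u))=\phi(v)$. The *value* of the instance is the largest fraction of edges satisfied by a labeling.

**Theorem 2.1** (Dinur and Steurer, 2014, Corollary 1.4). *For every constant $a>0$, given a Label Cover instance with $|\Sigma|\le|E|=m$, it is NP-hard to distinguish value $1$ from value at most $(\ln m)^{-a}$.*

The original statement is in terms of instance size and allows edge weights. Rounding weights to multiplicities and repeating edges gives the form above, after adjusting $a$.

The next lemma provides our gadget. The $r$ sets belonging to one label rule out a class in every group, while $s$ sets with distinct labels fail to do so. For large $r$, the number $s$ is at least about $dr$ times the logarithm of the class size.

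**Lemma 2.2.** *Fix integers $r\ge7$ and $\kappa\ge1$, and put $K=4\kappa+4$. Let $p$ be a sufficiently large integer, and suppose that $d\le p^{2\kappa}$, $m\ge p^{6\kappa+6}$ and $|\Sigma|\le m$. Put $s=dp^2$. In time $m^{O(1)}e^{O(p^2)}$ one can construct*

- *an index set $H$ with $|H|\le(2m)^K$,*
- *disjoint sets $C_{h,b}$ for $h\in H$ and $b\in[d]$, each of size at most $e^{p^2/(r-3)}$, and*
- *subsets $X(\lambda,j)$ of their union, for $\lambda\in\Sigma$ and $j\in[r]$,*

*with the following properties.*

*(i) For every $\lambda$ and $h$, the union $\bigcup_{j\in[r]}X(\lambda,j)$ contains one of $C_{h,1},\dots,C_{h,d}$.*

*(ii) For every $\Lambda\subseteq\Sigma$ with $|\Lambda|\le s$ and every map $j:\Lambda\to[r]$, there is an $h$ such that $\bigcup_{\lambda\in\Lambda}X(\lambda,j(\lambda))$ contains none of $C_{h,1},\dots,C_{h,d}$.*

*Proof.* Implied constants depend only on $r$ and $\kappa$. Put $W=s^2$ and $z=\lfloor(1+2/r)p\rfloor$.

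*Spreading the labels.* Choose a prime $q\in[m,2m]$ and regard $\Sigma$ as a subset of $\mathbb F_q$. Let $H$ be the set of polynomials over $\mathbb F_q$ of degree less than $K$. Reduce $h(\lambda)\in\{0,\dots,q-1\}$ modulo $dpW$, and read the result as a triple
$$(b_h(\lambda),\,i_h(\lambda),\,w_h(\lambda))\in[d]\times[p]\times[W].$$
For uniform $h\in H$, the triples of distinct labels are $K$-wise independent. Since $dpW\le p^{6\kappa+5}\le q/r$, each value of a triple has probability at most $(1+1/r)/(dpW)$.

Call $(b_h(\lambda),i_h(\lambda))$ the *bucket* of $\lambda$. Say that $h$ *spreads* $\Lambda$ if $w_h$ is injective on $\Lambda$ and no bucket receives more than $z$ labels of $\Lambda$. We claim that every $\Lambda$ with $|\Lambda|\le s$ is spread by some $h$.

Injectivity fails with probability at most $\binom s2(1+1/r)/W<3/4$. The load of a bucket is a sum of $K$-wise independent indicators, with mean at most $(1+1/r)p$. Expand its $K$-th central moment. Only terms in which every index occurs at least twice survive, and the terms with $u\le K/2$ distinct indices contribute $O(p^u)$ in total. The moment is therefore $O(p^{K/2})$.

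By Markov's inequality, the load exceeds $z$ with probability $O(p^{-K/2})=O(p^{-2\kappa-2})$. There are at most $p^{2\kappa+1}$ buckets, so the total failure probability is at most $3/4+O(1/p)<1$. This proves the claim.

*Avoiding short patterns.* A *pattern* is a map into $[r]$ from a subset of $[W]$ of size at most $z$. A function $f:[W]\to[r]$ *avoids* a pattern if the two differ at every point of the pattern's domain. There are at most $(Wr+1)^z=e^{O(p\ln p)}$ patterns, and a random $f$ avoids each with probability at least $(1-1/r)^z\ge e^{-z/(r-1)}$.

By the method of conditional expectations, we can find an $f$ that avoids at least this fraction of any given list of patterns. Repeat this on the patterns not yet avoided. In time $e^{O(p\ln p)}$ we obtain a family $\mathcal A$ such that every pattern is avoided by some member, and
$$|\mathcal A|\le e^{z/(r-1)}\cdot O(p\ln p).$$

*The sets.* Let $C_{h,b}=\{(h,b)\}\times\mathcal A^p$. For large $p$,
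$$\ln|C_{h,b}|\le\frac{r+2}{r(r-1)}\,p^2+O(p\ln p)\le\frac{p^2}{r-3},$$
because $(r+2)(r-3)<r(r-1)$. Define
$$X(\lambda,j)=\big\{(h,b,f_1,\dots,f_p):\ b=b_h(\lambda),\ \ f_{i_h(\lambda)}(w_h(\lambda))=j\big\}.$$

The union of these sets over $j$ contains $C_{h,b_h(\lambda)}$ for every $h$, which proves (i).

For (ii), take an $h$ that spreads $\Lambda$, and fix any $b\in[d]$. For each $i\in[p]$, the labels of $\Lambda$ in bucket $(b,i)$ define a pattern $w_h(\lambda)\mapsto j(\lambda)$. Choose $f_i\in\mathcal A$ avoiding this pattern. Then $(h,b,f_1,\dots,f_p)$ belongs to $C_{h,b}$ and to none of the sets $X(\lambda,j(\lambda))$. ∎

We can now prove the main theorem.

**Theorem 2.3.** *Fix $\epsilon\in(0,1)$ and an integer $\kappa\ge1$. Let $d=d(n)$ be an integer function, computable in time polynomial in $n$, with $2\le d(n)\le(\ln n)^\kappa$ for all large $n$. Given an integer $k$ and a DFEP instance with $n$ objects, binary unit-cost tests and impurity $M_d$, it is NP-hard to distinguish the following cases.*

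*(a) $OPT_{M_d}\le k$.*

*(b) In every tree whose leaves have impurity zero, at least $(1-\epsilon)n$ objects pay more than $(1-\epsilon)\,k\,d\ln n$.*

*Proof.* Fix an integer $r\ge\max(7,6/\epsilon)$ and put $K=4\kappa+4$. Take an instance from Theorem 2.1 with $a=2\kappa+3$. We may assume that $m$ is large. Set
$$n=m^{r(2r+K+4)},\qquad p=\big\lfloor\sqrt{(r-5)\ln n}\big\rfloor,\qquad s=dp^2,$$
$$k=m+\lceil\log_2n\rceil,\qquad \Delta=\Big\lfloor\Big(1-\frac1r\Big)\frac{ms}{r}\Big\rfloor .$$
We have $\ln n\le p^2=O(\ln m)$, so Lemma 2.2 applies. Also $s=O((\ln m)^{\kappa+1})$, and hence $\Delta<m^2$. Finally,
$$\frac\Delta k\ge(1-o(1))\Big(1-\frac1r\Big)\Big(1-\frac5r\Big)d\ln n\ \ge\ (1-\epsilon)\,d\ln n. \tag{3}$$

*Objects and classes.* A *constraint* is a tuple of edges
$$g=((e_1,x_1),\dots,(e_r,x_r))$$
in which $e_1,\dots,e_r$ have a common right endpoint and each $x_j$ has the same left endpoint as $e_j$. Repetitions are allowed. The edge $x_j$ serves as a copy of its left endpoint, which removes any need for regularity.

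For each of the at most $m^{2r}$ constraints, take a disjoint copy of the system of Lemma 2.2, with sets $C_{g,h,b}$ and $X_g(\lambda,j)$. Replace each element by $m^2$ *twins*, which inherit all its memberships. The sets $C_{g,h,b}$ are the classes, and the $d$ classes with a given $(g,h)$ form a group. The number of objects so far is at most
$$m^{2r}\,(2m)^K\,d\,m^2\,e^{p^2/(r-3)}\le n^{1/r}\,n^{1-2/(r-3)}\le n^{1-1/r}.$$
Add *padding* objects, all in one ungrouped class, until there are exactly $n$ objects.

*Tests.* For $x\in E$ and $\sigma\in\Sigma$, let
$$Y(x,\sigma)=\bigcup_g\ \bigcup_{j:\,x_j=x}X_g(\pi_{e_j}(\sigma),\,j),$$
omitting terms in which the projection is undefined. Give the objects distinct names of $\lceil\log_2n\rceil$ bits. The tests are

- the sets $Y(x,\sigma)$;
- the *bit tests*, one for each $Y(x,\sigma)$ and each bit position, consisting of the members of $Y(x,\sigma)$ whose name has a $1$ in that position;
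- all singletons.

The singletons make the tests complete. The construction takes polynomial time.

*Value 1 implies (a).* Let $\phi$ satisfy every edge. For each edge $x=(u,v)$ in turn, apply $Y(x,\phi(u))$. At the first positive answer, the corresponding bit tests identify the object. A single object has impurity zero because $d\ge2$.

Suppose instead that all $m$ answers are negative. Consider a constraint $g$ whose edges $e_j$ have right endpoint $v$. All the sets $X_g(\phi(v),j)$ with $j\in[r]$ have been excluded. By (i), one class in each group $(g,h)$ has been ruled out. This holds for every $g$, so the impurity is again zero. In both cases the cost is at most $k$.

*Small value implies (b).* Take any tree whose leaves have impurity zero. Follow negative answers from the root, stopping at a leaf or after $\Delta$ tests, and let $G$ be the set of objects at the node reached. A padding object is positive only on its own singleton, so
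$$|G|\ge n-n^{1-1/r}-\Delta\ge(1-\epsilon)n.$$
We will show that $M_d(G)>0$. The node is then not a leaf, so every object of $G$ pays more than $\Delta$, and (b) follows from (3).

Let $L(x)$ be the set of labels $\sigma$ such that $Y(x,\sigma)$ or one of its bit tests was applied on this path. Each application is charged to one pair $(x,\sigma)$, so $\sum_x|L(x)|\le\Delta$. Call a constraint *light* if $\sum_j|L(x_j)|\le s$. Say that it *collides at* $j\ne j'$ if $\pi_{e_j}(L(x_j))$ and $\pi_{e_{j'}}(L(x_{j'}))$ intersect. We claim that some light constraint has no collision.

Draw a random constraint as follows. Choose a right vertex $v$ with probability proportional to its degree. Independently for each $j$, choose $e_j$ uniformly among the edges at $v$, and then $x_j$ uniformly among the edges at the left endpoint of $e_j$. Each $x_j$ is uniform in $E$, so
$$\mathbb E\sum_j|L(x_j)|\le r\Delta/m\le(1-1/r)s.$$
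By Markov's inequality, the constraint is light with probability at least $1/r$. Suppose that every light constraint has a collision. By symmetry, with probability at least $r^{-3}$ the constraint is light and collides at $1,2$.

Now label the vertices independently at random.

- A left vertex chooses a uniform incident edge $x$ and takes a uniform label from $L(x)$.
- A right vertex chooses a uniform incident edge $e'$, a uniform edge $x'$ at the left endpoint of $e'$, and a uniform $\sigma'\in L(x')$. It takes the label $\pi_{e'}(\sigma')$.

A vertex whose choice is undefined takes an arbitrary label.

For a uniform edge $e$, the choices at its two endpoints give a tuple $(e,x,e',x')$ distributed as $(e_1,x_1,e_2,x_2)$. If the two lists have size at most $s$ and their projections intersect, then $e$ is satisfied with conditional probability at least $s^{-2}$. The value of the instance is therefore at least
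$$r^{-3}s^{-2}=\Omega\big((\ln m)^{-2\kappa-2}\big).$$
For large $m$ this exceeds $(\ln m)^{-a}$. The contradiction proves the claim.

Let $g$ be light and free of collisions, and put $\Lambda=\bigcup_j\pi_{e_j}(L(x_j))$. Then $|\Lambda|\le s$, and each $\lambda\in\Lambda$ arises from a unique index $j(\lambda)$. Within the copy belonging to $g$, the sets $Y$ and the bit tests on the path all lie in $\bigcup_{\lambda\in\Lambda}X_g(\lambda,j(\lambda))$.

By (ii), there is an $h$ such that each of $C_{g,h,1},\dots,C_{g,h,d}$ has an element outside this union. Each such element has $m^2>\Delta$ twins, so one of them also survives the singleton tests. Thus $G$ meets all $d$ classes of the group $(g,h)$, and $M_d(G)>0$. ∎

**Corollary 2.4.** *Let $d$ be as in Theorem 2.3. For the impurity $M_d$, GreedyTree has ratio at most $d\ln n+1$. Unless $P=NP$, no polynomial-time algorithm has ratio $(1-\epsilon)d\ln n$ for any fixed $\epsilon>0$.*

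If each test is given by listing its positive set, the instances have $O(n)$ entries in total. The threshold is thus asymptotically $d$ times the logarithm of the input length. The hardness is also not caused by a few expensive objects: by (b), it holds for the average cost as well.

For constant $d$, the function $M_d$ is admissible. If $d(n)$ tends to infinity, even very slowly, then $M_d$ keeps the first four properties of admissibility and satisfies $\ln M_d(S)\le d(n)\ln n$. Yet it has no $O(\log n)$-approximation unless $P=NP$. The growth condition of Nan et al. is therefore of exactly the right order.

## 3 Lower Bounds for *Admissible* Functions

In this section the goal is correct classification, and the impurity only guides the search. Call an admissible function *error-free* if it is positive on every *mixed* set, that is, on every set meeting two classes. All such functions have the same optimum, which we denote by $OPT$. We show that none of them improves on Pairs by more than a lower-order term.

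All instances below have two classes and a complete set of binary unit-cost tests. GreedyTree then chooses a test minimizing $\max_iF(G_t^i)$. Our bounds hold for every rule of breaking ties.

**Lemma 3.1.** *If $F$ is error-free, $G$ is mixed and $y\in G$, then $F(G\setminus\{y\})<F(G)$.*

*Proof.* Choose $x\in G$ in a different class from $y$. By supermodularity,
$$F(G)-F(G\setminus\{y\})\ge F(\{x,y\})-F(\{x\})>0.\qquad∎$$

We will use the following device several times. Suppose that disjoint subsets are to be removed from a set $A$ in a given order. List $A$ in order of removal, with the objects that are never removed at the end, and *deal* this list cyclically into $k$ blocks. Whenever $a$ objects of $A$ remain, each block contains at most $\lceil a/k\rceil$ of them.

The first theorem applies to arbitrary set functions, including those not determined by the class counts.

**Theorem 3.2.** *Let $S$ consist of two classes of $n/2$ objects each, and let $F$ be any error-free admissible function on $S$. There is a set of tests on which GreedyTree has max-cost at least $(2\ln n-O(\ln\ln n))\,OPT$. The implied constant is absolute.*

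*Proof.* We let $F$ choose which class to shrink at each step, and decide only afterwards which class has a short cover. Assume that $n$ is large, and put
$$k=\lceil\ln n\rceil,\qquad R=2\big\lfloor(k-2)\ln\big(n/(2k^5)\big)\big\rfloor\le2k^2.$$

Start from $G_1=S$. At step $i\le R$, a class with $a$ objects in $G_i$ has the *allowance*
$$\alpha_i(a)=R-i+1+\begin{cases}\lceil a/k\rceil&\text{if }a\ge k^5,\\0&\text{otherwise.}\end{cases}$$
Among the single-class subsets of $G_i$ whose size is within the allowance of their class, choose $X_i$ minimizing $F(G_i\setminus X_i)$. Add one more object of $G_i$ from the same class to obtain the *decoy* $Z_i$. Put $G_{i+1}=G_i\setminus Z_i$.

A class with $a\ge k^5$ objects loses at most $a/k+R+2\le a/(k-1)$ objects in one step. It therefore keeps at least $ae^{-1/(k-2)}$ of them. After falling below $k^5$, it loses at most $R(R+1)=O(k^4)$ further objects. Both classes thus keep at least $k^5/4$ objects. In particular the construction is well defined, and every $G_i\setminus X_i$ is mixed.

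One class, say $A$, supplies at most $R/2$ decoys. By the choice of $R$, it has at least $k^5$ objects throughout. Deal $A$ into $k$ blocks, and let the tests be the blocks, the decoys and all singletons. Applying the blocks in turn classifies every object, so $OPT\le k$.

At $G_i$, every test other than $Z_i$ meets $G_i$ in a single-class set whose size is within the allowance. This is immediate for blocks, singletons and earlier decoys. A later decoy $Z_{i'}$ has size at most $\alpha_{i'}(a')+1\le\alpha_i(a)$, where $a'\le a$ are the sizes of its class at steps $i'$ and $i$.

Every such test therefore has a negative outcome of impurity at least $F(G_i\setminus X_i)$. By Lemma 3.1, this exceeds $F(G_{i+1})$. The outcomes of $Z_i$ have impurities $0$ and $F(G_{i+1})$, so GreedyTree must choose $Z_i$.

Its max-cost is thus at least $R$, and $R/k\ge2\ln n-O(\ln\ln n)$. ∎

By (2), Pairs has ratio at most $2\ln n+1$, so Theorem 3.2 is tight to first order. Other choices can be worse. The Powers function of Nan et al. is $(\sum_in_G^i)^l-\sum_i(n_G^i)^l$, where $n^i_G$ counts the objects of class $i$ in $G$. For this function (2) gives the ratio $l\ln n+1$, and the factor $l$ does occur.

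**Theorem 3.3.** *For every fixed $l\ge2$, there are arbitrarily large instances on which GreedyTree with the Powers function has max-cost at least $(l\ln n-O(\ln\ln n))\,OPT$.*

**Using Several Impurity Functions:** Nan et al. suggest trying several impurities and keeping the best tree. The instance in Theorem 3.2 depends on $F$, so that theorem does not rule out a gain from this strategy. For functions of the class counts, however, one instance defeats all choices at once.

**Theorem 3.4.** *There are arbitrarily large instances on which GreedyTree has max-cost at least $(2\ln n-O(\ln\ln n))\,OPT$ for every error-free admissible function of the class counts. This remains true if a different such function is used at each node.*

Both theorems are proved in the Appendix.

## 4 Trade-off Lower Bounds

So far every leaf has had impurity zero. We now allow the tree to stop once the impurity is at most a threshold $\delta$. This saves cost, and the next theorem shows that GreedyTree obtains essentially all the saving that an efficient algorithm can guarantee.

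**Theorem 4.1.** *Let $d$ be as in Theorem 2.3. Fix $\beta\in[0,1)$ and $\epsilon\in(0,1-\beta)$, and put $F=M_d$ and $\delta=n^{\beta d}$. GreedyTree, stopped at impurity at most $\delta$, has max-cost at most*
$$\big((1-\beta)d\ln n+1\big)\,OPT_F.$$
*Unless $P=NP$, no polynomial-time algorithm always finds a tree with leaf impurities at most $\delta$ and max-cost at most*
$$(1-\beta-\epsilon)\,d\ln n\cdot OPT_F.$$

*Proof.* Before the last test of a greedy path, the impurity exceeds $\delta$. By (1), the earlier tests cost at most $OPT_F\ln(n^d/\delta)$ in total, and the last test costs at most $OPT_F$. This gives the upper bound.

Suppose that an algorithm achieves the second bound. Run GreedyTree below each of its leaves of positive impurity. By (2), this adds at most $(\beta d\ln n+1)\,OPT_F$ to the max-cost. For large $n$, the result is a tree with zero-impurity leaves and max-cost at most $(1-\epsilon/2)\,d\ln n\cdot OPT_F$. By Corollary 2.4, this implies $P=NP$. ∎

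The optimum among trees with leaf impurities at most $\delta$ is no larger than $OPT_F$. The lower bound therefore also holds against that benchmark.

## 5 Conclusion

For polynomial impurities of degree $d$, the guarantee of Nan, Wang and Saligrama is optimal among polynomial-time algorithms unless $P=NP$, including its leading constant. For error-free classification, no admissible function improves the leading constant that GreedyTree attains with Pairs.

The two results have different scope. The hardness theorem uses a growing number of classes and an impurity that vanishes on some mixed sets. The error-free bounds use only two classes, but they concern the greedy rule and not arbitrary algorithms. We have not determined the sharp constant for the hinged-Pairs function of Nan et al.

## Appendix

**Proof of Theorem 3.3.** Implied constants may depend on $l$. Take $N$ large and put $k=\lceil\ln N\rceil$. Let the classes $A$ and $B$ have $N$ and $kN$ objects, so that $n=(k+1)N$. On counts $(a,b)$ the impurity is
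$$F(a,b)=\sum_{j=1}^{l-1}\binom lj a^jb^{l-j}.$$

Suppose that $b=ka$ and $a\ge k^3$. The terms with $j\ge2$ make up an $O(1/k)$ fraction of this sum. By Bernoulli's inequality, removing at most $\lceil a/k\rceil$ objects of $A$ leaves impurity at least $(1-1/k-C_1/k^2)F(a,b)$, for some constant $C_1$. Choose a constant $C$ such that, for large $k$, the number $\gamma=1/(lk)+C/k^2$ satisfies
$$(1-\gamma)^l<1-1/k-C_1/k^2. \tag{4}$$

Put $a_1=N$. While $a_i\ge k^3$, form a decoy $Z_i$ from $\lceil\gamma a_i\rceil$ unused objects of $A$ and $k$ times as many unused objects of $B$. Then set $a_{i+1}=a_i-\lceil\gamma a_i\rceil$. The decoys strictly decrease in size, because $\gamma^2a_i\ge1$.

Deal $A$ into $k$ blocks. The tests are the blocks, the decoys and all singletons, so $OPT\le k$.

After negative answers to $Z_1,\dots,Z_{i-1}$, the counts are $(a_i,ka_i)$. By homogeneity, both outcomes of $Z_i$ have impurity at most $(1-\gamma)^lF(a_i,ka_i)$, and the negative outcome has the larger impurity. By (4), $Z_i$ is strictly better than every block. It is also strictly better than every other decoy and every singleton, since it removes more of the remaining objects of each class. GreedyTree therefore chooses $Z_i$.

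Finally, $a_{i+1}\ge(1-\gamma-k^{-3})a_i$, so there are at least $(1-O(1/k))\,lk\ln(N/k^3)$ decoys. Dividing by $k$ gives the theorem. ∎

**Proof of Theorem 3.4.** Take $N$ large and put $k=\lceil\ln N\rceil$. A *ladder* is a set of $N$ objects equipped with layers and blocks, defined as follows. While the number $a$ of objects outside the earlier layers is at least $k^3$, the next layer takes $\lceil a/k\rceil+1$ of them. The set is then dealt into $k$ blocks.

The number $R$ of layers satisfies
$$(k-2)\ln(N/k^3)\le R<k^2,$$
and every layer has more than $k^2$ objects. After the first $i-1$ layers are removed, layer $i$ is strictly larger than every later layer and than the remaining part of every block.

Class $A$ consists of a ladder $A'$ and a set $A''$ of $k^2$ further objects. Class $B$ consists of a ladder $B'$ and further sets $P_1,\dots,P_R$ of $N$ objects each. Thus $n=O(k^2N)$. The tests are

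- the set $A''\cup B'$;
- the blocks of both ladders;
- the layers of $B'$;
- for each $i\le R$, the union $Z_i$ of $P_i$ with layer $i$ of $A'$;
- all singletons.

To classify an object, first apply $A''\cup B'$. If the answer is positive, continue with the blocks of $B'$, and otherwise with the blocks of $A'$. Hence $OPT\le k+1$.

We now exhibit a greedy path of length at least $2R$. Suppose that $Z_1,\dots,Z_{i-1}$ have been answered negatively. Compared with any other test, $Z_i$ contains strictly more of the remaining objects of $A$ and at least as many of $B$. Its negative outcome is mixed, and has at least as many objects of each class as its positive outcome. By monotonicity and Lemma 3.1, $Z_i$ is the unique greedy choice for every error-free function of the counts. The first $R$ tests on the path are therefore $Z_1,\dots,Z_R$.

From then on, follow the positive outcome of $A''\cup B'$ if that test is applied, and the negative outcome of every other test. The set $A''$ loses at most one object per step, so it stays non-empty for $R$ more steps.

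As long as a layer of $B'$ remains, the first remaining layer is strictly better than every later layer, block or singleton contained in $B'$, again by Lemma 3.1. Objects of $B'$ can therefore leave the path only one layer at a time, in order. The current set stays mixed until at least $R$ more tests have been applied.

The ratio is at least $2R/(k+1)\ge2\ln n-O(\ln\ln n)$. Every comparison above was made at a single node, so the impurity function may change from node to node. ∎
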